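# On Choosing One Repair Route for Many Failure Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a single route can serve all plausible failure models in the *Machine Learning and Traveling Repairman Problem* (ML&TRP) of Tulabandhula and Rudin. Suppose that failure probabilities follow a logistic model in $\mathbb R^d$, with coefficients in a ball of radius $B_b$ and features of norm at most $X_b$. We construct one route whose cost is within a factor $O_d((B_bX_b)^{d/2})$ of optimal under every such model, for any metric and any number of nodes. This order cannot be improved. On some instances, every route that is optimal for one model loses a factor exponential in $B_bX_b$ under another. We also treat node weights known only up to a factor $\kappa$. There the best worst-case factor is $\Theta(\sqrt\kappa)$, while exact optimization for the estimated weights has worst-case factor $(2+o(1))\kappa/\ln\kappa$.

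## 1 Introduction

When failures are rare, many probability models fit the data about equally well, and these models can call for very different decisions. Tulabandhula and Rudin (2014) demonstrated this for power grid maintenance. In their ML&TRP, a logistic model assigns failure probabilities to the nodes of a graph, and a crew visits the nodes in an order that minimizes the cost of failures. Their framework, Machine Learning with Operational Costs (MLOC; see also Tulabandhula and Rudin, 2013), produces a range of reasonable models, each with its own optimal route.

The crew, however, can drive only one route. In this work we ask how close to optimal one route can be under all the reasonable models at once. We call the best achievable factor the *price of uncertainty*.

Our main result gives the worst-case price for the hypothesis space of the ML&TRP. Let $R=B_bX_b$ be the product of the bounds on coefficients and features. Failure probabilities vary over this space by factors exponential in $R$, and a covering argument gives a price of at most order $R^d$. We show that the true order is $R^{d/2}$, for both costs that Tulabandhula and Rudin optimize. No assumption is made on the size of the probabilities.

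Reaching this bound requires routes that MLOC never proposes. We give an instance with $d=2$ in which every route that is optimal for some linear model loses a factor $\Omega(e^{R/4})$ under another. A related gap appears without a parametric model. If each weight is known up to a factor $\kappa$, a greedy route always loses at most $16\sqrt\kappa$. The exactly optimal route for the estimates loses $(2+o(1))\kappa/\ln\kappa$ in the worst case, and this is attained on a line.

The closest earlier work concerns ordering problems without travel geometry. When all distances are equal, routing is the same as guessing. For that case, Sundaresan (2007) characterizes the price of uncertainty by a Rényi-type capacity, up to a factor $1+\ln M$ for $M$ nodes. Our upper bounds hold in every metric and do not depend on $M$. Penz et al. (2001) prove square-root sensitivity bounds for scheduling independent tasks. Our $\kappa/\ln\kappa$ result shows that no such bound holds for optimal routes, and our greedy route restores it.

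In routing, Koutsoupias et al. (1996) study the case where nothing is known about the weights. Gørtz et al. (2019) treat random demands with known probabilities, and Ganesh et al. (2020) treat the traveling salesman problem with uncertain distances. Megow et al. (2026) use the same minimax criterion as ours for binary search. Our greedy routine is that of Feige et al. (2004), with the tree subroutine of Hermans et al. (2019). What we add is its analysis under weights other than the ones it is given, and the choice of weights to give it.

The analysis passes through a sum introduced by Shtarkov (1987) for universal coding. Sharp bounds on Shtarkov sums over label sequences are known for logistic regression (Chardon et al., 2026). Those sums grow with the sample size. Ours is taken over nodes, and we need to bound it independently of their number.

Section 2 reviews the ML&TRP, and Section 3 defines the price of uncertainty. Section 4 gives the algorithm, compares it with exact optimization, and works through an example. Section 5 contains the main result and its proof. Sections 6 and 7 give open questions and conclusions.

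## 2 Review of the Machine Learning and Traveling Repairman Problem

A crew starts at a depot and must visit nodes $1,\dots,M$. Distances are symmetric and obey the triangle inequality. Several nodes may share a site, but every node is at positive distance from the depot. A route $\pi$ is an ordering of the nodes, and the *latency* $L_\pi(i)$ is the distance traveled before reaching node $i$. Any walk from the depot through all the nodes can be shortcut to a route whose latencies are at most the first-visit times. For positive weights $w\in\mathbb R^M$, let
$$\mathrm{OpCost}(\pi,w)=\sum_{i=1}^M w_iL_\pi(i),\qquad \mathrm{Opt}(w)=\min_\pi \mathrm{OpCost}(\pi,w).$$

Node $i$ has features $\tilde x_i\in\mathbb R^d$ with $\|\tilde x_i\|\le X_b$. All norms are Euclidean. A model $\lambda\in\mathbb R^d$ gives the weights $w_i(\lambda)=\psi(\lambda\cdot\tilde x_i)$, where
$$\psi(t)=\frac1{1+e^{-t}}\quad\text{(Cost 1)},\qquad\text{or}\qquad \psi(t)=\ln(1+e^t)\quad\text{(Cost 2)}.$$
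We call $\lambda\cdot\tilde x_i$ a *score*. Throughout, Cost 2 means the weighted-latency version from Section 4.2 of Tulabandhula and Rudin (2014).

The *sequential process* fits $\lambda$ to training data and then finds an optimal route for $w(\lambda)$. The *simultaneous process* of MLOC adds a multiple of $\mathrm{Opt}(w(\lambda))$ to the training objective before doing the same. Both output a route that is optimal for one model.

## 3 The Price of Uncertainty

For a nonempty compact set $W$ of positive weight vectors, define
$$\mathrm{Ratio}(\pi,W)=\max_{w\in W}\frac{\mathrm{OpCost}(\pi,w)}{\mathrm{Opt}(w)},\qquad \mathrm{Price}(W)=\min_\pi \mathrm{Ratio}(\pi,W).$$
We consider two options for $W$.

**Option 1: Separate errors at the nodes.** Given estimates $v$ and a number $\kappa\ge1$, let $W_\kappa(v)=\{w: v\le w\le\kappa v\}$, with inequalities taken coordinatewise. Ratios are invariant under scaling of $w$, so this also describes errors of a factor $\sqrt\kappa$ in either direction.

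**Option 2: Error in the coefficients.** Given a ball $\Lambda=\{\lambda:\|\lambda-\hat\lambda\|\le B_b\}$, let $W_\Lambda=\{w(\lambda):\lambda\in\Lambda\}$. When $\hat\lambda=0$, this is the hypothesis space $\mathcal F$ of Tulabandhula and Rudin. Other centers give confidence regions around a fitted model. Upper bounds on the price also apply to subsets, such as their cost-constrained space $\mathcal F_0$.

## 4 Optimization

### 4.1 A greedy route

The *density* of a tree that contains the depot and has positive length is its total node weight divided by its length. For nonnegative node weights, a tree with at least half the maximum density can be found in polynomial time (Hermans et al., 2019, Corollary 1). Nodes that share a site are merged for this purpose.

> **Algorithm 1: Greedy routing**
>
> **Input:** positive weights $u$.
>
> While unvisited nodes remain:
> 1. Give weight $u_i$ to each unvisited node and weight zero to the others. Find a tree containing the depot with at least half the maximum density.
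> 2. Walk around this tree, using each edge twice and ending at the depot.
>
> **Output:** the route $\pi_u$ that lists the nodes in order of first visit.

**Theorem 1 (Geometric mean bound).** *For all positive $w\le u$,*
$$\mathrm{OpCost}(\pi_u,w)\le16\sqrt{\mathrm{Opt}(w)\,\mathrm{Opt}(u)}.$$

*Proof.* Let round $j$ of the walk occupy the time interval $[T_{j-1},T_j)$ and collect new $u$-weight $g_j$. At the start of this round, every tree has density at most $4g_j/(T_j-T_{j-1})$. Put $t_i=T_j$ if node $i$ is first visited in round $j$, so that $L_{\pi_u}(i)\le t_i$.

Fix a route $\sigma$, a number $K>0$, and a time $t\in[T_{j-1},T_j)$. The nodes with $KL_\sigma(i)\le t<t_i$ are unvisited at the start of round $j$, and they lie on a path from the depot of length at most $t/K$. Their $u$-weight is therefore at most $4g_jt/(K(T_j-T_{j-1}))$. Integrating over $t$ gives
$$\sum_iu_i\,(t_i-KL_\sigma(i))_+\le\frac4K\sum_jg_jT_j=\frac4K\sum_iu_it_i. \tag{1}$$
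With $K=8$ and $\sigma$ optimal for $u$, this yields $\sum_iu_it_i\le16\,\mathrm{Opt}(u)$. Now let $\sigma$ be optimal for $w$. Since $w\le u$, inequality (1) gives
$$\sum_iw_it_i\le K\,\mathrm{Opt}(w)+\frac{64}K\,\mathrm{Opt}(u).$$
Minimizing over $K$ completes the proof. ∎

### 4.2 Comparison with the sequential process

Theorem 1 settles Option 1, and lets us compare the greedy route with exact optimization.

**Theorem 2 (Weights known up to a factor $\kappa$).**

*a. On every instance, $\mathrm{Ratio}(\pi_v,W_\kappa(v))\le16\sqrt\kappa$ for all $\kappa\ge1$. For each $\kappa$ there is an instance with $\mathrm{Price}(W_\kappa(v))\ge\sqrt\kappa/5$.*

*b. The supremum of $\mathrm{Ratio}(\pi,W_\kappa(v))$, over all instances and all routes $\pi$ optimal for $v$, is $(2+o(1))\kappa/\ln\kappa$ as $\kappa\to\infty$. The lower bound holds on a line.*

*Proof.* (a) Apply Theorem 1 to $w/\kappa\le v$, and use $\mathrm{Opt}(v)\le\mathrm{Opt}(w)$. For the lower bound, take $n=\lceil\sqrt\kappa\rceil$ nodes, with all distances and all $v_i$ equal to one. Given a route, raise the weight of its last node to $\kappa$. The route then costs at least $n\kappa$, while the optimum is at most $\kappa+n^2\le5\kappa$.

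(b) *Upper bound.* Fix $w\in W_\kappa(v)$ and a route $\sigma$ optimal for $w$. Write $L_i=L_\pi(i)$ and $L_i^*=L_\sigma(i)$, and fix $\delta\in(0,1)$.

For $s>0$, let $a$ be the last point of $\pi$ reached by time $s$, which may be the depot. Insert the following detour at $a$: go to the depot, follow $\sigma$ through all nodes with $L_i^*\le\delta s$, and return to $a$. The detour reaches these nodes by time $3s$. It delays only nodes with $L_i>s$, each by at most $2(1+\delta)s$. Since $\pi$ is optimal for $v$,
$$\sum_{i:\,L_i^*\le\delta s}v_i(L_i-3s)_+\le2(1+\delta)s\sum_{i:\,L_i>s}v_i.$$

Divide by $s$ and integrate over $s>0$. The right side becomes $2(1+\delta)\mathrm{Opt}(v)$. If $K>3e/\delta$ and $L_i>KL_i^*$, then node $i$ contributes
$$v_i\int_{L_i^*/\delta}^{L_i/3}\Big(\frac{L_i}s-3\Big)\,ds\ge v_iL_i\ln\frac{\delta K}{3e}$$
to the left side. The other nodes cost at most $K\,\mathrm{Opt}(w)$ in total under $w$. Using $v\le w\le\kappa v$, we obtain
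$$\frac{\mathrm{OpCost}(\pi,w)}{\mathrm{Opt}(w)}\le K+\frac{2(1+\delta)\kappa}{\ln(\delta K/(3e))}.$$
Choose $\delta=1/\ln\kappa$ and $K=\kappa/\ln^2\kappa$.

*Lower bound.* Put the depot at $0$ and nodes at $-1,1,2,\dots,n$, where $n=\lceil\kappa\rceil$. Let $v_{-1}=1$, and define the other weights by
$$\sum_{i>j}v_i=\frac{n+1}{j+1},\qquad 0\le j<n.$$
Then $b:=\sum_i|i|v_i=1+(n+1)H_n$, where $H_n$ is the harmonic number.

Visiting $1,\dots,n$ and then $-1$ costs $b+2n$. Suppose instead that the rightmost point reached before $-1$ is $j<n$. Each $i>j$ then has latency at least $i+2j+2$, so the cost is at least $b+2(n+1)$. Hence every optimal route reaches $n$ before $-1$.

Now raise the weight at $-1$ to $\kappa$. Such a route costs at least $2n\kappa$, whereas going left first costs $\kappa+(n+1)(H_n+2)$. The quotient is $(2+o(1))\kappa/\ln\kappa$. ∎

### 4.3 Routing for a general uncertainty set

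For a general set $W$, we run Algorithm 1 on the *envelope*
$$u_i^*=\max_{w\in W}\frac{w_i}{\mathrm{Opt}(w)}.$$
Its performance is controlled by a quantity that does not involve the distances:
$$S(W)=\sup_{\nu\in(0,\infty)^M}\ \sum_{i=1}^M\max_{w\in W}\frac{\nu_iw_i}{\nu\cdot w}.$$
For fixed $\nu$, this is the Shtarkov sum of the distributions on nodes that are proportional to $(\nu_iw_i)_i$.

**Theorem 3 (From routes to Shtarkov sums).** *If $u^*\le u\le\beta u^*$, then*
$$\mathrm{Ratio}(\pi_u,W)\le256\,\beta\,S(W).$$

*Proof.* Let $\Gamma=\mathrm{Ratio}(\pi_u,W)$. Applying Theorem 1 to each vector $w/\mathrm{Opt}(w)\le u$ gives $\Gamma^2\le256\,\mathrm{Opt}(u)$. Take $\nu_i=L_{\pi_u}(i)$. Then $\mathrm{Opt}(w)\ge\nu\cdot w/\Gamma$ for all $w\in W$, and so
$$\mathrm{Opt}(u)\le\nu\cdot u\le\beta\sum_i\max_{w\in W}\frac{\nu_iw_i}{\mathrm{Opt}(w)}\le\beta\,\Gamma\,S(W).$$
Combine the two inequalities and divide by $\Gamma$. ∎

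### 4.4 Illustrative example

This example shows that no tuning of the simultaneous process can replace the envelope. Let $d=2$, $X_b=1$, $\hat\lambda=0$ and $B_b=R$. The graph is a star centered at the depot, with two kinds of node:

- two *outer* nodes at distance $2$, whose features are the unit vectors $e_1$ and $e_2$;
- $n=\lceil e^{R/4}\rceil$ *inner* nodes at distance $1$, each with features $(e_1+e_2)/2$.

For any $\lambda\in\mathbb R^2$, one outer node has weight at most that of an inner node. An optimal route for $\lambda$ visits this outer node after all the inner nodes. Otherwise we could exchange it with a later inner node. The exchange lowers the latency at both positions, raises no other latency, and puts the larger weight first.

By symmetry, suppose that the postponed node has features $e_1$, and let the true model be $-Re_2$. That node then has weight in $[1/2,1]$, and all others have weight at most $e^{-R/2}$. The route costs at least $n$. Visiting the postponed node first costs at most $2+(n+1)(2n+6)e^{-R/2}\le66$.

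Thus every route that either process can output has ratio at least $e^{R/4}/66$. In contrast, visiting both outer nodes first gives ratio at most $9$. Its outer latencies are $2$ and $6$, and its $j$th inner latency is $2j+7$. On any route, the outer latencies are at least $2$ and the $j$th inner latency is at least $2j-1$.

## 5 Bound for the Logistic Model

### 5.1 Main Result

**Theorem 4 (Main Result).** *For each $d\ge1$ there are constants $c_d,C_d>0$ such that the following hold for both Cost 1 and Cost 2, whenever $R=B_bX_b\ge1$.*

*a. For every metric, every $M$, all features of norm at most $X_b$, and every ball $\Lambda$ of radius $B_b$, there is a route $\pi$ with*
$$\mathrm{Ratio}(\pi,W_\Lambda)\le C_dR^{d/2}.$$
*It can be found with $O_d(R^d)$ calls to Algorithm 1.*

*b. There is an instance, with $\Lambda$ centered at the origin, for which $\mathrm{Price}(W_\Lambda)\ge c_dR^{d/2}$.*

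The price is thus of the order of the square root of the covering number of $\Lambda$ at resolution $1/X_b$.

### 5.2 Proof

By Theorem 3, the upper bound reduces to bounding $S(W_\Lambda)$. We first turn this sum into a count of pairs of models and feature vectors that are separated from one another. When all scores are negative, the log-weights are essentially bilinear, and the count is a packing argument. The difficulty comes from the bend in $\ln\psi$ at zero. Counting pairs separately at each dyadic distance from the bend would lose a factor $\log R$. To avoid this loss, we reduce to two dimensions and assign regions of the plane to the pairs. We then show that regions belonging to different distances are almost disjoint.

Rescale so that $X_b=1$ and $B_b=R$. Define
$$\phi(t)=t\quad(t\le0),\qquad\phi(t)=\gamma\ln(1+t)\quad(t\ge0),$$
with $\gamma=0$ for Cost 1 and $\gamma=1$ for Cost 2. The function $\phi$ is nondecreasing and 1-Lipschitz, and
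$$\tfrac12e^{\phi(t)}\le\psi(t)\le e^{\phi(t)}. \tag{2}$$
For Cost 2 and $t\ge0$, this follows from $\ln2+t/2\le\psi(t)\le\ln2+t$. The other cases are immediate. Superscripts on vectors will denote coordinates, and $|\cdot|$ will denote the length or area of a set.

**Definition 1.** A square matrix $(c_{lk})$ is *$\tau$-separated* if there are numbers $F_l$ and $G_k$ such that $E_{lk}:=F_l+G_k-c_{lk}$ is zero for $l=k$ and at least $\tau$ for $l\ne k$. A finite list of pairs $(\lambda_k,x_k)$ is a *separated family* if the matrix $(\phi(\lambda_l\cdot x_k))$ is 2-separated.

We will use three consequences of the definition.

- **(S1)** Every principal submatrix is $\tau$-separated. We may therefore split the indices into classes and count each class by itself.
- **(S2)** For $k\ne l$, we have $c_{kk}+c_{ll}-c_{lk}-c_{kl}\ge2\tau$.
- **(S3)** If entries are lowered, the diagonal ones by at most $\eta<\tau$, the matrix remains $(\tau-\eta)$-separated. To see this, lower each $G_k$ by the same amount as $c_{kk}$.

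**Lemma 1 (From Shtarkov sums to separated families).** *There is a separated family of at least $S(W_\Lambda)/(4e^2)$ pairs with $\lambda_k\in\Lambda$ and $\|x_k\|\le1$.*

*Proof.* Fix $\nu$, and let $P_\lambda(i)=\nu_ie^{\phi(\lambda\cdot\tilde x_i)}/Z(\lambda)$, where $Z(\lambda)$ makes the sum one. Let $q_i=\max_{\lambda\in\Lambda}P_\lambda(i)$, attained at $\lambda_i$. By (2), the sum that defines $S(W_\Lambda)$ is at most $2\sum_iq_i$ for this $\nu$.

Draw an arc $i\to j$ whenever $P_{\lambda_i}(j)>e^{-2}q_j$. Each vertex has a loop, and its out-neighbors have total $q$-mass at most $e^2$. In any induced subgraph, the $q$-weighted average mass of the in-neighborhoods equals that of the out-neighborhoods. Some vertex of the subgraph therefore has an in-neighborhood of mass at most $e^2$.

Repeatedly select such a vertex and delete it together with all its neighbors. Each step deletes mass at most $2e^2$. We obtain at least $\sum_iq_i/(2e^2)$ vertices with no arcs between distinct ones. The corresponding pairs $(\lambda_i,\tilde x_i)$ form a separated family, with $F_l=\ln Z(\lambda_l)$ and $G_k=\ln(q_k/\nu_k)$. Take a largest family obtained in this way as $\nu$ varies. ∎

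The next lemma is the parametrization argument of Minty (1962). The same device underlies the convex approximation bounds of Dudley (1974) and Bronshtein and Ivanov (1975).

**Lemma 2 (Bilinear case).** *Suppose the $\lambda_k$ lie in a ball of radius $R>0$ in $\mathbb R^d$, $\|x_k\|\le1$, and $(\lambda_l\cdot x_k)$ is 2-separated. Then there are at most $(1+\sqrt R)^d$ pairs.*

*Proof.* The points $p_k=\lambda_k/\sqrt R+\sqrt R\,x_k$ lie in a ball of radius $2\sqrt R$. By (S2),
$$\|p_k-p_l\|^2\ge4(\lambda_k-\lambda_l)\cdot(x_k-x_l)\ge16.$$
The open balls of radius $2$ around the $p_k$ are disjoint, and comparing volumes gives the result. ∎

We also need a version that records where the pairs are. It uses the inequality of Mahler (1939): if a planar convex body $D$ has the origin in its interior, and $D^\circ=\{\xi:\xi\cdot p\le1\text{ for all }p\in D\}$, then $|D||D^\circ|\ge27/4$. The idea of counting by volume products comes from polytope approximation (Arya et al., 2012).

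**Lemma 3 (Small disjoint cells).** *Let $T\ge1$ and $\lambda_k,x_k\in[-T,T]^2$, and suppose $(\lambda_l\cdot x_k)$ is 1-separated. After discarding at most $64T^{3/2}$ indices, there are convex sets $A_k$ and $B_k$ such that:*

*a. the $A_k$ are pairwise disjoint, and so are the $B_k$;*

*b. $A_k-\lambda_k$ and $B_k-x_k$ are contained in $[-\sqrt T,\sqrt T]^2$;*

*c. $|A_k|+|B_k|\ge1/2$.*

*Proof.* Using all the indices, define
$$A_k=\lambda_k+\{\xi:\ \xi\cdot(x_j-x_k)\le E_{kj}/2\text{ for all }j\ne k\},$$
$$B_k=x_k+\{\xi:\ \xi\cdot(\lambda_l-\lambda_k)\le E_{lk}/2\text{ for all }l\ne k\}.$$
The definitions are symmetric, so we prove (a) and (b) only for the $A_k$.

(a) Let $h_j(\alpha)=\alpha\cdot x_j-G_j$. Since $(h_k-h_j)(\lambda_k)=E_{kj}$, we have $h_k-h_j\ge1/2$ on $A_k$ for $j\neq k$. Adding two such inequalities gives
$$(\alpha-\alpha')\cdot(x_k-x_j)\ge1\qquad\text{for }\alpha\in A_k,\ \alpha'\in A_j. \tag{3}$$
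In particular, the sets are disjoint.

(b) Fix a horizontal line, and choose a point $\alpha_k$ on it from each set $A_k\cap[-2T,2T]^2$ that it meets. By (3), the numbers $\alpha_k^1+x_k^1\in[-3T,3T]$ differ pairwise by at least $2$. The line therefore meets at most $4T$ of these sets. The same holds for vertical lines.

Integrating over lines, the projections of these sets on the two axes have total length at most $32T^2$. If $A_k$ violates (b), then by convexity one of its two projections in this total has length at least $\sqrt T$. So at most $32T^{3/2}$ indices violate (b) for $A_k$. Discard them, and do the same for $B_k$.

(c) Let $k$ be a retained index. Let $D$ be the convex hull of $0$ and the points $p_j=2(x_j-x_k)/E_{kj}$, $j\ne k$. Then $D^\circ=A_k-\lambda_k$. This set is bounded, so $0$ is in the interior of $D$. For $j,l\ne k$,
$$p_j\cdot(\lambda_l-\lambda_k)=\frac{2(E_{kj}+E_{lk}-E_{lj})}{E_{kj}}\le2+2E_{lk}\le4E_{lk}.$$
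Hence $D/8\subseteq B_k-x_k$. Mahler's inequality gives $|A_k||B_k|\ge27/256$, which implies (c). ∎

We now come to the central step, which handles the bend in $\phi$.

**Lemma 4 (Planar count).** *Let $R\ge1$, $r_k,\rho_k\in[1,2]$ and $y_k,z_k\in[-R,R]$. If the matrix*
$$c_{lk}=\phi\big(r_l\rho_k(y_l-z_k)\big)$$
*is 1-separated, then it has $O(R)$ rows, with an absolute implied constant.*

*Proof.* Write $s_k=z_k-y_k$.

*Step 1: Indices near or beyond the bend.* Suppose $s_k<512$, so that $t=r_k\rho_k(y_k-z_k)>-2048$. The function $\theta\mapsto\phi(\theta t)$ is then 2048-Lipschitz on $[1/2,2]$. Since
$$r_l\rho_k(y_l-z_k)=(r_l/r_k)\,t+r_l\rho_k(y_l-y_k),$$
we get $|c_{lk}-c_{kk}|\le2048|r_l-r_k|+4|y_l-y_k|$. By (S2), a square of side $10^{-4}$ in the $(r,y)$-plane contains $(r_k,y_k)$ for at most one such index. There are thus $O(R)$ of these indices, and we discard them.

*Step 2: Blocks.* Each remaining index has a *scale* $s\in\{2^9,2^{10},\dots\}$, defined by $s\le s_k<2s$. Note that $s\le2R$. A *block* consists of the indices of scale $s$ with $y_k\in[y_0,y_0+s/2)$, for some $y_0\in(s/2)\mathbb Z$. There are $O(R/s)$ nonempty blocks of scale $s$.

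Within a block, $y_l-z_k<0$ for all $l,k$. Therefore $c_{lk}=\Phi(r_l,y_l)\cdot\Psi(\rho_k,z_k)$, where
$$\Phi(r,y)=\Big(\sqrt s\,r,\ \frac{r(y-y_0)}{\sqrt s}\Big),\qquad\Psi(\rho,z)=\Big(-\frac{\rho(z-y_0)}{\sqrt s},\ \sqrt s\,\rho\Big).$$
Apply Lemma 3 to each block, with $T=5\sqrt s$. The total number of indices discarded is
$$\sum_sO(R/s)\cdot O(s^{3/4})=O(R),$$
because $s$ runs over powers of two.

For a retained index $k$, let $A_k'=\Phi^{-1}(A_k)$ and $B_k'=\Psi^{-1}(B_k)$. We have $\sqrt{T/s}=\sqrt5\,s^{-1/4}<1/2$. By Lemma 3b, the coordinates $r$ and $\rho$ therefore lie in $[1/2,5/2]$ on these sets. In that range, $\Phi$ and $\Psi$ are invertible, with Jacobians of absolute value $r$ and $\rho$. Hence
$$|A_k'|+|B_k'|\ge1/5. \tag{4}$$
Lemma 3b and the bounds $|y_k-y_0|,|z_k-y_0|\le5s/2$ also give
$$\begin{aligned}|r-r_k|&\le3s^{-1/4},&|y-y_k|&\le16s^{3/4}&&\text{on }A_k',\\ |\rho-\rho_k|&\le3s^{-1/4},&|z-z_k|&\le16s^{3/4}&&\text{on }B_k'.\end{aligned} \tag{5}$$

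*Step 3: Different scales are ordered.* Let $k$ have scale $s$, and let $l$ have scale $s'\le s/8$. Since $\phi$ is nondecreasing and is the identity on negative numbers,
$$c_{kk}=-r_k\rho_ks_k,\qquad c_{lk}\ge-r_l\rho_ks_k-4|y_k-y_l|.$$
The same holds with $k$ and $l$ exchanged. Substituting in (S2) gives
$$(r_k-r_l)(\rho_ks_k-\rho_ls_l)\le8|y_k-y_l|.$$
Using instead $c_{lk}\ge-r_l\rho_ks_l-4|z_k-z_l|$ gives
$$(\rho_k-\rho_l)(r_ks_k-r_ls_l)\le8|z_k-z_l|.$$
In both inequalities the second factor is at least $s-4s'\ge s/2$. Thus
$$r_k-r_l\le\frac{16|y_k-y_l|}s,\qquad\rho_k-\rho_l\le\frac{16|z_k-z_l|}s. \tag{6}$$

*Step 4: Total area.* Fix $y$, and let $A_k'(y)=\{r:(r,y)\in A_k'\}$. Let $I_s\subseteq[1/2,5/2]$ be the smallest closed interval, possibly empty, that contains $A_k'(y)$ for every retained $k$ of scale $s$. By (5), only $O(1)$ blocks of scale $s$ contribute to $I_s$. Cells in the same block are disjoint, so
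$$\sum_k|A_k'(y)|=O\Big(\sum_s|I_s|\Big).$$

Suppose $r\in A_k'(y)$ and $r'\in A_l'(y)$, where $k$ and $l$ have scales $s$ and $s'\le s/8$. Then $|y_k-y_l|\le32s^{3/4}$, and (5) and (6) give
$$r-515s^{-1/4}\le r'+3(s')^{-1/4}.$$
Trim a length $515s^{-1/4}$ from both ends of each $I_s$, deleting the interval if it is too short. Two trimmed intervals whose scales differ by a factor of at least $8$ have disjoint interiors. Almost every point thus lies in at most three trimmed intervals, and
$$\sum_s|I_s|\le6+1030\sum_ss^{-1/4}=O(1).$$

By (5), all the cells lie in a strip $|y|=O(R)$. Integrating over $y$ gives $\sum_k|A_k'|=O(R)$. The same argument with $(\rho,z)$ in place of $(r,y)$ gives $\sum_k|B_k'|=O(R)$. By (4), there are $O(R)$ retained indices. ∎

**Lemma 5 (Reduction to the plane).** *For $R\ge1$, a separated family in $\mathbb R^d$ with $\|\lambda_k\|\le R$ and $\|x_k\|\le1$ has $O_d(R^{d/2})$ pairs.*

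*Proof.* By (S2), at most one pair has $\|\lambda_k\|\le1/2$, and at most one has $\|x_k\|\le1/(2R)$. Divide the others into classes indexed by integers $0\le i,j\le\log_2(2R)$, so that in class $(i,j)$ the vectors $\bar\lambda_k=2^i\lambda_k/R$ and $\bar x_k=2^jx_k$ have norms in $[1/2,1]$. Within this class,
$$\lambda_l\cdot x_k=R'\,\bar\lambda_l\cdot\bar x_k,\qquad R'=2^{-i-j}R.$$
It suffices to bound each class by $O_d((1+R')^{d/2})$, since these bounds sum to $O_d(R^{d/2}+\log^2(2R))=O_d(R^{d/2})$.

If $d=1$, split the class by the signs of $\bar\lambda_k$ and $\bar x_k$. When the scores are negative, apply Lemma 2. When they are positive, they lie in $[R'/4,R']$, where $\phi$ varies by at most $\ln4<2$. Then (S2) allows at most one pair.

Let $d\ge2$. For any nonzero $\bar\lambda$ and $\bar x$, there is an orthonormal basis in which $\bar\lambda^1>0$ and $\bar x^2>0$. By compactness, we can split the class into $O_d(1)$ parts, each with an orthonormal basis and constants $\alpha_1,\alpha_2\in(0,1]$ such that
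$$r_k:=\bar\lambda_k^1/\alpha_1\in[1,2],\qquad\rho_k:=\bar x_k^2/\alpha_2\in[1,2].$$
Within one part, let $\bar\lambda_l'$ and $\bar x_k'$ denote the last $d-2$ coordinates, and set
$$y_l=\frac{R'\alpha_2\bar\lambda_l^2}{r_l},\quad z_k=-\frac{R'\alpha_1\bar x_k^1}{\rho_k},\quad a_l=\frac{\sqrt{R'}\,\bar\lambda_l'}{r_l},\quad b_k=\frac{\sqrt{R'}\,\bar x_k'}{\rho_k}.$$
Then $|y_l|,|z_k|\le R'$ and $\|a_l\|,\|b_k\|\le\sqrt{R'}$, and
$$\lambda_l\cdot x_k=r_l\rho_k(y_l-z_k+a_l\cdot b_k).$$

Split the part into at most $(1+8\sqrt{R'})^{d-2}$ groups, so that in each group all the points $a_k+b_k$ are within distance $1/2$ of one point $\zeta$ with $\|\zeta\|\le2\sqrt{R'}$. Completing the square gives
$$y_l-z_k+a_l\cdot b_k=y_l'-z_k'+\tfrac12\|a_l+b_k-\zeta\|^2, \tag{7}$$
where
$$y_l'=y_l-\tfrac12\|a_l-\zeta\|^2+\tfrac12\|\zeta\|^2,\qquad z_k'=z_k+\tfrac12\|b_k-\zeta\|^2.$$
These numbers have absolute value at most $6R'$.

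Now drop the last term of (7). No entry of $(\phi(\lambda_l\cdot x_k))$ increases, and each diagonal entry decreases by at most $4\cdot\frac18=\frac12$. By (S3), the matrix $(\phi(r_l\rho_k(y_l'-z_k')))$ is 1-separated. Lemma 4 bounds the group by $O(1+R')$. Multiplying by the number of groups and parts gives $O_d((1+R')^{d/2})$. ∎

We can now assemble the main result.

*Proof (of Theorem 4).* (a) Take a separated family with $\lambda_k\in\Lambda$ and $\|x_k\|\le1$. Split it into three classes according to $m_k=\hat\lambda\cdot x_k$. Every score in column $k$ lies in $[m_k-R,m_k+R]$.

- If $m_k\le-2R$, all scores in the class are negative, and Lemma 2 applies.
- If $m_k\ge2R$, the entries within each column differ by at most $\ln3<2$. By (S2), the class has at most one pair.
- Suppose $|m_k|<2R$. Let $\Theta$ be the identity if $\|\hat\lambda\|\le R$. Otherwise, let $\Theta$ scale the direction of $\hat\lambda$ by $R/\|\hat\lambda\|$ and fix its orthogonal complement. Then $\|\Theta\lambda_l\|\le2R$ and $\|\Theta^{-1}x_k\|\le3$. The pairs $(3\Theta\lambda_k,\Theta^{-1}x_k/3)$ have the same scores as before, so Lemma 5 applies with radius $6R$.

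The family therefore has $O_d(R^{d/2})$ pairs. By Lemma 1, $S(W_\Lambda)=O_d(R^{d/2})$.

It remains to approximate the envelope. Take a grid $\Lambda'\subset\Lambda$ of $O_d(R^d)$ points such that every point of $\Lambda$ is within distance one of the grid. Since $\ln\psi$ is 1-Lipschitz, moving $\lambda$ by at most one changes $w_i(\lambda)/\mathrm{Opt}(w(\lambda))$ by a factor of at most $e^2$.

For each $\lambda\in\Lambda'$, run Algorithm 1 on $w(\lambda)$, and let $V(\lambda)$ be the cost of its output. By Theorem 1, $\mathrm{Opt}(w(\lambda))\le V(\lambda)\le16\,\mathrm{Opt}(w(\lambda))$. Hence
$$u_i=16e^2\max_{\lambda\in\Lambda'}\frac{w_i(\lambda)}{V(\lambda)}$$
satisfies $u^*\le u\le16e^2u^*$. By Theorem 3, the route $\pi_u$ has the required ratio.

(b) Create one site for each $k\in\mathbb Z^d$ with $\|k\|\le\sqrt R/5$. The number $N$ of sites is $\Omega_d(R^{d/2})$. Put the sites and the depot at mutual distance one. Define
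$$x_k=-\frac{e_1}2+\frac k{\sqrt R},\qquad\lambda_k=\frac R2e_1+\sqrt R\,k,\qquad n_k=\Big\lceil\exp\Big(R-\frac{\sqrt R}2k^1-\frac{\|k\|^2}2\Big)\Big\rceil,$$
and place $n_k$ nodes with features $x_k$ at site $k$. Then $\|x_k\|\le1$, $\|\lambda_k\|\le R$, and
$$\lambda_l\cdot x_k=-\frac R4+\frac{\sqrt R}2(k^1-l^1)+k\cdot l\le-\frac R4+\frac R5+\frac R{25}<0.$$

The exponent in $n_k$ is positive, so rounding up changes $n_k$ by a factor of at most two. By (2), the total weight of site $k$ under $\lambda_l$ is within a factor two of
$$\mu_l\,e^{-\|k-l\|^2/2},\qquad\text{where }\mu_l=\exp\Big(\frac{3R}4-\frac{\sqrt R}2l^1+\frac{\|l\|^2}2\Big).$$
Visiting the sites in increasing order of $\|k-l\|$ reaches site $k$ by time $(2\|k-l\|+1)^d$. Thus
$$\mathrm{Opt}(w(\lambda_l))\le2\mu_l\sum_{j\in\mathbb Z^d}(2\|j\|+1)^de^{-\|j\|^2/2}=O_d(\mu_l).$$
Any route first reaches some site $l$ at time $N$ or later. Under $\lambda_l$ it costs at least $N\mu_l/2$, so its ratio is $\Omega_d(N)$. ∎

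**Remark 1 (Returning to the depot).** Tulabandhula and Rudin also give the starting node a weight, with latency equal to the length of the whole tour. Theorem 4 holds in this version too. Let $\ell$ be the length of a minimum spanning tree. Follow our route through the nodes of latency at most $\ell$, return to the depot, and then walk around the tree. No latency grows by more than a factor of four. The tour has length at most $4\ell$, while every tour has length at least $\ell$. For the lower bound, multiply all the $n_k$ by an integer large enough that the depot's cost is negligible.

**Remark 2 (The effect of the bend).** If the models range over a line segment and all scores are negative, Lemmas 1 and 2 and Theorem 3 give a price of $O(\sqrt R)$. This fails once scores can change sign. Take models $(\theta,n)$ with $0\le\theta\le n$. Take sites $k=1,\dots,n$, with all distances equal to one, and put $\lceil e^{k/2}\rceil$ nodes with features $(1,-k/n)$ at site $k$. At $\theta=l$, site $l$ has weight at least $e^{l/2}/2$, and site $k$ has weight at most $2e^{l/2}(1+|k-l|)e^{-|k-l|/2}$. The argument for part (b) gives a price of $\Omega(n)$, with $R=O(n)$. So for $d=2$, knowing one coefficient exactly does not improve the worst-case order.

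## 6 Future work

- *Growing dimension:* We have not optimized $c_d$ and $C_d$. It remains to find the price when $d$ is comparable to $R$, and to avoid the grid of $R^d$ models in the algorithm.
- *Few nodes:* The lower bound uses polynomially many sites, but a number of nodes exponential in $R$. The joint dependence of the price on $R$ and $M$ remains to be determined.
- *Nonlinear costs:* Before its conversion to a weighted latency, Cost 2 is a sum of first-failure probabilities. Our analysis uses linearity in the latencies and does not cover that form.

## 7 Conclusion

We asked how well one repair route can serve every model in the hypothesis space of the ML&TRP. In fixed dimension, the worst-case answer is a factor of order $(B_bX_b)^{d/2}$, and greedy routing on an envelope of the models attains it. Selecting one model and routing optimally for it can be exponentially worse. For weights known up to a factor $\kappa$, the same greedy routine achieves the optimal order $\sqrt\kappa$, compared with $(2+o(1))\kappa/\ln\kappa$ for the sequential process.

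## References

Arya S, da Fonseca GD, Mount DM (2012) Polytope approximation and the Mahler volume. In: Proceedings of SODA.

Bronshtein EM, Ivanov LD (1975) The approximation of convex sets by polyhedra. Siberian Mathematical Journal 16.

Chardon H, Pathak R, Zhivotovskiy N (2026) Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

Dudley RM (1974) Metric entropy of some classes of sets with differentiable boundaries. Journal of Approximation Theory 10.

Feige U, Lovász L, Tetali P (2004) Approximating min sum set cover. Algorithmica 40.

Ganesh A, Maggs BM, Panigrahi D (2020) Robust algorithms for TSP and Steiner tree. arXiv:2005.08137.

Gørtz IL, Nagarajan V, Navidi F (2019) Approximation algorithms for the a priori traveling repairman. arXiv:1901.06581.

Hermans B, Leus R, Matuschke J (2019) Exact and approximation algorithms for the expanding search problem. arXiv:1911.08959.

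Koutsoupias E, Papadimitriou C, Yannakakis M (1996) Searching a fixed graph. In: Proceedings of ICALP.

Mahler K (1939) Ein Minimalproblem für konvexe Polygone. Mathematica (Zutphen) B 7.

Megow N, Stein C, Verschae J (2026) Distributionally robust search: the power of information and the limits of moments. arXiv:2611.04559.

Minty GJ (1962) Monotone (nonlinear) operators in Hilbert space. Duke Mathematical Journal 29.

Penz B, Rapine C, Trystram D (2001) Sensitivity analysis of scheduling algorithms. European Journal of Operational Research 134.

Shtarkov YM (1987) Universal sequential coding of single messages. Problems of Information Transmission 23.

Sundaresan R (2007) Guessing under source uncertainty. IEEE Transactions on Information Theory 53. arXiv:cs/0603064.

Tulabandhula T, Rudin C (2013) Machine learning with operational costs. Journal of Machine Learning Research 14. arXiv:1112.0698.

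Tulabandhula T, Rudin C (2014) On combining machine learning with decision making. Machine Learning 97. arXiv:1104.5061.
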